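# Calculable Complexity without Preferred States: For Nonarithmetic Gibbs Processes, Bounding the Excess Entropy Leaves Only Randomness to Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure of structural complexity should be calculable from data, independent of the choice of states, and different from the entropy rate. We ask when these demands are compatible, taking the second to mean invariance under invertible sliding-window recodings. Suppose such an invariant can be consistently estimated on the ergodic finite-alphabet processes with excess entropy below some $\epsilon>0$. We show that it then takes the same value on any two nonarithmetic Gibbs processes of equal entropy rate. This covers almost every Markov chain with positive transition probabilities. The reason is that these processes have recodings, with arbitrarily small excess entropy, that imitate one another. The restriction to nonarithmetic processes cannot be dropped. The conclusion also fails if estimation is required only for processes of finite statistical complexity, or with countably many causal states. For these a heat capacity always exists in $[0,\infty]$, and it is invariant, calculable, and not a function of the entropy rate.

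## I. Three Demands on Complexity

A measurement record owes some of its regularities to the system and some to the way the observer carved up its states. Which are which? Is there a number, apart from the degree of randomness, that belongs to the system and can be read off the record? What must be assumed before it can be read?

Lloyd and Pagels [1] offered thermodynamic depth as such a number. Crutchfield and Shalizi [2] found that depth changes with the choice of macroscopic states and that its growth rate, the *dive*, is the entropy rate. Their criticism amounts to three demands: a complexity measure should be empirically calculable, should not depend on an arbitrary choice of states, and should measure something besides randomness.

Their own repair evaluates the dive on the causal states. This removes the choice of internal states, but it leaves the choice of observed ones. A fair coin has causal-state dive zero. Read in overlapping pairs, the same coin has a dive of one bit. We therefore ask for invariance under local invertible changes of description, as Bialek, Nemenman, and Tishby do [3].

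The closest earlier result is the theorem of Ornstein and Weiss [4], sharpened by Gutman and Hochman [5]. It says that an isomorphism invariant that can be estimated on all aperiodic ergodic processes is a function of the entropy rate. This leaves our question open for two reasons. First, an isomorphism may consult the entire record to produce one symbol. Invariance under such maps already identifies all Gibbs processes of equal entropy rate [6], before estimation is mentioned. Second, one is often content with an estimator for processes of limited memory, meaning finite excess entropy [7] or finite statistical complexity [8].

We weaken both hypotheses and find that the two notions of limited memory give opposite answers. With excess entropy bounded by any positive constant, the three demands are incompatible on nonarithmetic Gibbs processes. With finite statistical complexity they can all be met.

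Several ingredients are borrowed. Defeating an estimator by alternating imitations is the idea of Ref. [4]. Coding by markers and fillers is due to Keane and Smorodinsky [9]. That the ratio of information variances controls the conversion of one product distribution into another is known from Refs. [10, 11]. The information variance [12, 13] and the group of probability ratios [14] are established invariants of restricted kinds of isomorphism. The new step is an exactly invertible, finite-window imitation whose cost in *excess entropy* is quadratic in the mismatch of variances. Many small imitations in succession then cost almost nothing.

After the necessary background, we construct one imitation and show how to repeat it. We then prove the main results and close with what they leave open.

## II. Processes and Instruments

A *process* $X=\ldots X_{-1}X_0X_1\ldots$ is a stationary ergodic sequence over a finite alphabet. We write $X_a^b=X_a\ldots X_b$. The probability of a word $w$ is $P(w)$, or $P_X(w)$ if the process must be named. A word is *allowed* if its probability is positive. Processes converge when all their word probabilities do. Logarithms are natural.

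A process $Z$ is a *recoding* of $X$ if, for some finite $k$ and fixed functions $F$ and $G$,
$$Z_t=F(X_{t-k}^{t+k}),\qquad X_t=G(Z_{t-k}^{t+k})$$
almost surely. Two instruments related in this way report the same facts, up to a bounded delay. Renaming symbols is a recoding, and so is splitting a state according to its predecessor or its successor.

Let $J$ assign to processes points in a metric space. We call $J$ *intrinsic* if recoding does not change it. We call it *calculable on a class* if there are functions $J_N$ such that $J_N(X_0^{N-1})\to J(X)$ in probability for every $X$ in that class. No rate of convergence is required.

## III. Randomness, Memory, and Heat Capacity

The *surprise* at time $t$ is $\iota_t=-\ln P(X_t\mid X_{-\infty}^{t-1})$. Its mean is the entropy rate $h$. With $h_n=H[X_0\mid X_{-n}^{-1}]$, the *excess entropy* is
$$\mathbf E=I[X_{-\infty}^{-1};X_0^\infty]=\sup_n I[X_{-n}^{-1};X_0^{n-1}]=\sum_{n\ge0}(h_n-h). \tag{1}$$
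The middle expression shows that $\mathbf E$ is lower semicontinuous.

The *causal state* $\mathcal S_t$ is the conditional law of $X_t^\infty$ given $X_{-\infty}^{t-1}$. The *statistical complexity* is $C_\mu=H[\mathcal S_0]$, and $\mathbf E\le C_\mu$. A process has *countably many causal states* if the law of $\mathcal S_0$ is discrete. This holds whenever $C_\mu<\infty$.

We also need the fluctuations of $I_n=-\ln P(X_0^{n-1})$. Let $I_n'$ be an independent copy of $I_n$, and put
$$q_n=\mathbb E\exp\left(-\frac{(I_n-I_n')^2}{2n}\right). \tag{2}$$
If $q_n$ converges, define $\sigma^2\in[0,\infty]$ by $\lim q_n=(1+2\sigma^2)^{-1/2}$. When $(I_n-nh)/\sqrt n$ has a normal limit, $\sigma^2$ is its variance. For a spin chain in equilibrium this is the heat capacity per site, in units of Boltzmann's constant, and we use that name in general.

The existence and the value of $\sigma^2$ are intrinsic. Indeed, for a recoding with window $k$,
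$$I_n(Z)\le-\ln P_X(X_{-k}^{n+k-1}),$$
and the right side exceeds $I_n(X)$ by a nonnegative variable of bounded mean. The same holds with the roles exchanged. Hence $I_n(Z)-I_n(X)$ is tight, and $q_n(Z)-q_n(X)\to0$.

## IV. Gibbs Processes

A nonconstant process is *Gibbs* if its support is a mixing shift of finite type on which $\iota_0$ has a Hölder continuous version. These are the equilibrium states of Hölder potentials. They include the mixing Markov chains of every order, spin chains with exponentially decaying interactions, and hidden Markov models with strictly positive symbol-labeled matrices.

The support is *one-step* if it is specified by the allowed pairs of letters. Passing to overlapping blocks, which is a recoding, always arranges this.

For a word $v$ whose periodic repetition lies in the support, let $W(v)$ be the sum of the surprises over one period. A Gibbs process is *arithmetic* if there are $a>0$ and $c$ with
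$$W(v)\in c|v|+a\mathbb Z\quad\text{for all such } v.$$

For a positive transition matrix, being arithmetic forces an integer relation between $W(1)-W(0)$ and $W(01)-2W(0)$. These are linearly independent analytic functions of the matrix, so almost every such chain is nonarithmetic.

There are also nonarithmetic independent processes of every entropy rate $h>0$. Take $k\ge3$ letters with $\ln k>h$, give them distinct energies beginning $0,1,\sqrt2$, and adjust the temperature of the Boltzmann distribution.

We use three standard facts.

**Factorization** [6]. There are $C$ and $\rho<1$ such that, for every allowed word $xuy$, with $u$ possibly empty,
$$\left|\ln\frac{P(xuy)P(u)}{P(xu)P(uy)}\right|\le C\rho^{|u|}. \tag{3}$$
Allowed words also satisfy $e^{-C|w|}\le P(w)\le C\rho^{|w|}$. By (3), the function
$$\psi(z',z'')=\ln\frac{P(z'z'')}{P(z')P(z'')}$$
is bounded on allowed words. It changes by $O(\rho^j)$ when $z'$ and $z''$ are each cut down to the $j$ letters nearest the junction. In particular $\mathbf E<\infty$.

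**Thermodynamics** [6, 15]. Recoding preserves the Gibbs property and the periodic sums $W$. The variables $I_n$ obey the central limit theorem, and $\sigma^2>0$ in the nonarithmetic case. The equilibrium states of $-\beta\iota_0$ have the same support as the given process. Their entropy rate and heat capacity are analytic in $\beta$, with $dh/d\beta=-\sigma^2$ at $\beta=1$. For $\beta$ near $1$, both (3) and the exponential decay of correlations hold with uniform constants.

**The local limit theorem** [16, 17]. Let the process be nonarithmetic, and let $\varphi$ be the centered normal density of variance $\sigma^2$. Let $F$ and $G$ depend on finitely many coordinates, and let $G_L$ be $G$ evaluated $L$ steps later. For continuous $f$ of compact support,
$$\sqrt L\;\mathbb E\Big[F\,G_L\,f\Big(\sum_{t=0}^{L-1}\iota_t-s\Big)\Big]-\mathbb EF\;\mathbb EG\;\varphi(\xi)\int f\ \longrightarrow\ 0 \tag{4}$$
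uniformly in $s$. Here and below $\xi=(s-Lh)/\sqrt L$.

We use (4) to count words. Given weights $m(y)$ on the words of length $L$, their *spectrum* is the measure $\nu_L=\sum_y m(y)\,\delta_{-\ln m(y)}$, with zero weights omitted. Call it *locally normal* if
$$\sqrt L\int f(x-s)\,d\nu_L(x)-\varphi(\xi)\int f\ \longrightarrow\ 0$$
uniformly in $s$, for the same class of $f$. In that case unit intervals have mass $O(L^{-1/2})$ uniformly. By approximation from above and below, the limit also holds for
$$f_0=\mathbf 1_{[0,1)},\qquad f_1(x)=e^x\,\mathbf 1_{\{x\le0\}}.$$
Both have integral one. The second does the counting, because
$$\#\{y:m(y)\ge e^{-s}\}=e^s\int f_1(x-s)\,d\nu_L(x). \tag{5}$$

**Lemma 1.** *For a nonarithmetic Gibbs process, the spectrum of the word probabilities is locally normal. If the support is one-step, so is the spectrum of*
$$m_L(y)=P(uyu)/P(u)^2,$$
*uniformly over nonempty allowed words $u$.*

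*Proof.* By (3), the difference $I_L-\sum_{t=0}^{L-1}\iota_t$ is bounded. For $L\ge j$ it is within $O(\rho^j)$ of $\psi(X_{-j}^{-1},X_0^{j-1})$. Bounded shifts of $s$ do not affect the limit in (4). Apply (4) on each value of $X_{-j}^{j-1}$, and then let $j$ grow. This shows that the words with prescribed first and last $q$ letters, $v$ and $v'$, contribute $P(v)P(v')$ times the locally normal limit. Summing proves the first claim.

For the second, (3) gives
$$m_L(y)=P(y)\,\frac{P(uv)}{P(u)P(v)}\,\frac{P(v'u)}{P(v')P(u)}\,e^{O(\rho^q)}.$$
Each fraction is zero or lies in $[e^{-C},e^C]$. Each averages to one, against $P(v)$ and $P(v')$ respectively. Sum over $v$ and $v'$, let $L\to\infty$, and then let $q\to\infty$. ∎

## V. One Process in Another's Clothing

We will imitate processes infinitely often, so the alphabet must not grow. Fix an alphabet $A$ with at least two letters, and put $B=\{0,1\}\times A$. The first coordinate of a letter of $B$ is its *flag*. A process over $B$ is *tame* if its runs of flag $1$ have bounded length.

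**Proposition 1.** *Let $Y$ and $T$ be nonarithmetic Gibbs processes of the same entropy rate. Suppose $Y$ has one-step support over $A$ and $T$ is tame. Then there is a sequence of tame recodings $Z$ of $Y$ that converges to $T$ and satisfies*
$$\limsup\mathbf E(Z)\le\mathbf E(T)+K\!\left(\frac{\sigma^2(Y)}{\sigma^2(T)}\right),\qquad K(x)=\tfrac12(x-1-\ln x). \tag{6}$$

The excess entropy of $Y$ does not appear in (6). The proof occupies this section. Unmarked probabilities refer to $Y$, and $\varphi_Y,\varphi_T$ are the two normal densities.

### A. Markers and Fillers

Some letter $o$ has two allowed successors. So there are two distinct allowed words $a$ and $b$ that begin with $o$, contain no other $o$, and can be followed by $o$. Order them so that $|a|\le|b|$, and take $u=a^jb$ as the *marker*.

Occurrences of $u$ cannot overlap. A proper suffix of $u$ that is also a prefix begins with $o$, so it equals $a^ib$ with $i<j$. Then $b$ is a prefix of $a^{j-i}b$, which makes $b$ equal to $a$ or gives it a second $o$.

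Write $r=|u|$ and $p=P(u)$. Limits below are taken as $r\to\infty$. A word lying between consecutive markers is a *filler*. Thus a filler is a word $y$, possibly empty, that contains no $u$ and for which $uyu$ is allowed. Let $\nu_L^\circ$ be the spectrum of $m_L$ restricted to fillers, and put $\lambda=pL$.

**Lemma 2.** *For $f=f_0$ and $f=f_1$,*
$$\sqrt L\int f(x-s)\,d\nu_L^\circ(x)-e^{-\lambda}\varphi_Y(\xi)\longrightarrow0,$$
*uniformly for $\lambda$ in a compact subset of $(0,\infty)$ and $\xi$ bounded.*

*Proof.* It suffices to treat sequences along which $\lambda$ and $\xi$ converge. Along them both $r$ and $\ln(1/p)$ are $O(\ln L)$. Let $N(y)$ count the markers in $y$. We claim that, for each fixed $j\ge0$,
$$\sqrt L\sum_y m_L(y)\binom{N(y)}{j}f(-\ln m_L(y)-s)\longrightarrow\frac{\lambda^j}{j!}\varphi_Y(\xi). \tag{7}$$

Choosing $j$ markers in $y$ amounts to writing $y=y^0uy^1\cdots uy^j$, with lengths $L_i$ summing to $L-jr$. By (3),
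$$m_L(y)=p^j\prod_{i=0}^j m_{L_i}(y^i)\;e^{O(j\rho^r)}.$$
Each choice of lengths therefore contributes $p^j$ times a convolution of $j+1$ spectra, shifted by $O(\ln L)$. The errors in weight and in location tend to zero.

Suppose all $L_i/L$ have positive limits. The first spectrum is locally normal by Lemma 1. The others, centered and divided by $\sqrt L$, converge weakly to normal laws. This follows from Lemma 1 together with tightness, which holds because $m_{L_i}$ is zero or within a constant factor of $P$. The variances add, so $\sqrt L$ times the integral of $f(\cdot-s)$ against the shifted convolution tends to $\varphi_Y(\xi)$.

For arbitrary lengths the same quantity is bounded by a constant depending on $j$. To see this, apply Lemma 1 to the longest piece and note that the other spectra have bounded total mass. The number of choices of lengths is asymptotic to $L^j/j!$, and only a fraction $O(\delta)$ of them have some $L_i<\delta L$. This proves (7).

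Successive partial sums of $\sum_j(-1)^j\binom Nj$ bound $\mathbf 1_{\{N=0\}}$ from above and below. Since $f\ge0$, the lemma follows from (7). ∎

### B. The Code

Fix $M>1$. For a filler $y$ of length $L$, put $s=-\ln m_L(y)$ and let $\xi(y)$ be the corresponding value of $\xi$. Call $y$ *good* if
$$1/M\le\lambda\le M\quad\text{and}\quad|\xi(y)|\le M.$$

List the good fillers of length $L$ in decreasing order of weight. List the allowed $T$-words of length $L$ in decreasing order of probability. Let $\pi_L$ send each good filler to the $T$-word of the same rank.

This is possible for large $r$. By (5) and Lemma 2, the rank of $y$ is at most
$$(1+o(1))\,e^{s-\lambda}\varphi_Y(\xi)/\sqrt L.$$
By (5) and Lemma 1, for $s'=s+O(1)$ the number of $T$-words of probability at least $e^{-s'}$ is
$$(1+o(1))\,e^{s'}\varphi_T(\xi)/\sqrt L.$$
The second number is eventually the larger if $s'=s-\lambda+\ln(\varphi_Y/\varphi_T)(\xi)+\delta$, for any fixed $\delta>0$. So $\pi_L$ is a well-defined injection, and uniformly over good fillers
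$$m_L(y)\le(1+o(1))\,e^{-\lambda}\,\frac{\varphi_Y(\xi(y))}{\varphi_T(\xi(y))}\,P_T(\pi_Ly). \tag{8}$$

Now form $Z$ from $Y$ by three length-preserving substitutions.

1. Replace each good filler $y$ by $\pi_Ly$.
2. Copy every other filler, giving its letters flag $0$.
3. Replace each marker by a word with flags $0\,1^{r-2}\,0$. Its second coordinates take one of two fixed values, announcing whether the next filler is good.

Good fillers have length at most $M/p$, so this code has a finite window. Take $r-2$ larger than any run of flag $1$ in $T$. The markers can then be located in $Z$ by their flags. At any position outside a marker, a bounded look backward tells whether the position lies in a good filler. If it does, we find the next marker and invert $\pi_L$. If it does not, we drop the flag. Hence $Z$ is a tame recoding of $Y$.

### C. The Resemblance

Cut the record between times $-1$ and $0$. The cut falls strictly inside a marker with probability $(r-1)p\to0$. Otherwise
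$$Y=x\,u\,y'\mid y''\,u\,x',$$
where $y=y'y''$ is a filler and $x,x'$ are semi-infinite. A given pair $(y',y'')$ has probability
$$P(uyu)=p^2m_L(y). \tag{9}$$

Sum (9) over the $L+1$ cuts of each good filler, using Lemma 2 with $f_0$. The probability that $y$ is good tends to
$$1-\eta=a_M\int_{-M}^M\varphi_Y,\qquad a_M=\int_{1/M}^M\lambda e^{-\lambda}\,d\lambda.$$
On this event $\xi(y)$ has limiting density $a_M\varphi_Y$ on $[-M,M]$. Note that $\eta\to0$ as $M\to\infty$.

By (8), $m_L(y)\le C_MP_T(\pi_Ly)$ for good $y$. Consider the $T$-words of length $L$ whose $n$-block frequencies differ from those of $T$ by more than a fixed amount. By the ergodic theorem their total $T$-probability tends to zero. Since $\sum_{L\le M/p}(L+1)p^2$ is bounded, the probability that the filler at the cut is good and has such an image also tends to zero.

Given the filler, the position of the cut is uniform. Therefore, *conditional on a good filler, the law of every fixed window of $Z$ around the cut tends to its law under $T$.*

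### D. The Cost

Let $V$ record whether the cut lies in a marker, a good filler, or a copied filler. In the first case let it also record the position of the cut and the marker's announcement. Then
$$\mathbf E(Z)\le H[V]+I[Z_{-\infty}^{-1};Z_0^\infty\mid V].$$
Since $rp\ln r\to0$, the term $H[V]$ tends to the binary entropy $H(\eta)$.

In the marker case, the past and future of $Z$ are functions of the two half-lines of $Y$ on either side of the marker. By (3), their joint law is within a factor $e^{O(\rho^r)}$ of a product law. The announcement restricts only the right half-line. This case therefore contributes $o(1)$.

In the other two cases, let $z'$ and $z''$ be the parts of the filler's image before and after the cut. Given $V$, the past of $Z$ is a function of $(x,z')$ and the future is a function of $(z'',x')$. By (3), the law of $(x,x')$ given $(y',y'')$ is within a factor $e^{O(\rho^r)}$ of one fixed product law.

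Mutual information is at most the relative entropy with respect to any product measure. So for any weights $R'$ and $R''$, each of total mass at most one,
$$I[Z_{-\infty}^{-1};Z_0^\infty\mid V=v]\le\mathbb E\left[\ln\frac{\Pr(z',z''\mid v)}{R'(z')R''(z'')}\;\middle|\;v\right]+o(1). \tag{10}$$

For a copied filler, take $R'=P(uy')$ and $R''=P(y''u)$. As $y'$ ranges over words without a marker, the events that the past ends in $uy'$ are disjoint. So $R'$ has mass at most one, and likewise $R''$. By (3) and (9), the ratio in (10) is at most $e^C/\Pr(V=v)$. In the limit this case contributes at most $\eta\,(C-\ln\eta)$.

For a good filler, take
$$R'(z)=R''(z)=p(1-p)^{|z|}P_T(z).$$
The pair $(z',z'')$ determines $(y',y'')$, and $(1-p)^L=e^{-\lambda+o(1)}$. By (8) and (9), the logarithm in (10) is at most
$$\ln\frac{\varphi_Y(\xi(y))}{\varphi_T(\xi(y))}+\psi_T(z',z'')-\ln(1-\eta)+o(1).$$
The function $\psi_T$ is bounded and is uniformly approximated by functions of a fixed window around the cut. By Section V C and (1), its conditional mean tends to $\mathbf E(T)$.

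Adding the cases gives
$$\limsup_{r\to\infty}\mathbf E(Z)\le(1-\eta)\,\mathbf E(T)+a_M\int_{-M}^M\varphi_Y\ln\frac{\varphi_Y}{\varphi_T}+2H(\eta)+C\eta.$$
As $M\to\infty$, the integral tends to the relative entropy of the two normal laws, which is $K(\sigma^2(Y)/\sigma^2(T))$. Taking $r$ large enough for each $M$ gives a sequence that converges to $T$ and satisfies (6). This proves Proposition 1. ∎

## VI. Changing Clothes Slowly

Near $x=1$ we have $K(x)=O((x-1)^2)$. A change of heat capacity made in $n$ equal steps should then cost $O(1/n)$. To make the steps we need intermediate processes with exactly the right entropy rate.

**Lemma 3.** *Let $X$ and $Y$ be nonarithmetic Gibbs processes of entropy rate $h$, with one-step supports on at most $k$ letters each. For $0<t<1$ there are nonarithmetic Gibbs processes of entropy rate $h$, with one-step support on at most $2k$ letters, whose heat capacities approach $t\sigma^2(X)+(1-t)\sigma^2(Y)$.*

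*Proof.* Make the two alphabets disjoint. By changing the temperature, embed $X$ in a family $X^\theta$ of entropy rate $h+\theta$, for small $|\theta|$. Build a stationary process that alternates between fresh samples of $X^\theta$ and of $Y$. The sample lengths $\ell_1$ and $\ell_2$ are independent and geometric, with parameters $\delta_1=\delta(1-t)$ and $\delta_2=\delta t$.

Suppose the current $X^\theta$-sample so far is $w$. The next letter $a$ has probability $(1-\delta_1)P_{X^\theta}(a\mid w)$ if it continues that sample, and $\delta_1P_Y(a)$ otherwise. The rule inside a $Y$-sample is analogous. By (3), the resulting process is Gibbs, and its support is one-step. On periodic words of $Y$, its periodic sums differ from those of $Y$ by a constant times the length. It is therefore nonarithmetic.

The cycles, each consisting of a sample $x$ and a sample $y$, are independent and identically distributed. The sum of $\iota-h$ over one cycle is
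$$\zeta=\big[-\ln P_{X^\theta}(x)-(h+\theta)\ell_1\big]+\big[-\ln P_Y(y)-h\ell_2\big]+\theta\ell_1+R,$$
where
$$R=-\sum_{i=1}^2\big[\ln\delta_i+(\ell_i-1)\ln(1-\delta_i)\big]$$
has $L^2$ norm $O(\ln(1/\delta))$.

The two bracketed terms in $\zeta$ have bounded means, so $\mathbb E\zeta=\theta/\delta_1+O(\ln(1/\delta))$. This is continuous in $\theta$, and hence vanishes for some $\theta=O(\delta\ln(1/\delta))$. With that choice the entropy rate is exactly $h$.

The same two terms are independent, with variances asymptotic to $\sigma^2(X)/\delta_1$ and $\sigma^2(Y)/\delta_2$. The rest of $\zeta$ has $L^2$ norm $O(\ln(1/\delta))$. By the central limit theorem for independent cycles, the heat capacity is $\mathbb E\zeta^2/\mathbb E(\ell_1+\ell_2)$. As $\delta\to0$ it tends to the stated value. ∎

**Proposition 2.** *Let $X$ and $Y$ be as in Lemma 3, and let $|A|=2k$. Every tame recoding $T$ of $X$ is a limit of tame recodings $Z$ of $Y$ with $\limsup\mathbf E(Z)\le\mathbf E(T)$.*

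*Proof.* Put $Y_0=X$ and $Y_n=Y$. By Lemma 3, choose $Y_1,\ldots,Y_{n-1}$ over $A$ so that consecutive heat capacities have ratio $1+O(1/n)$. Start with $Z_0=T$. Given $Z_{j-1}$, Proposition 1 supplies a tame recoding $Z_j$ of $Y_j$ that is as close to $Z_{j-1}$ as we like, with
$$\mathbf E(Z_j)\le\mathbf E(Z_{j-1})+O(1/n^2).$$
The process $Z_j$ is again nonarithmetic Gibbs, with the entropy rate and heat capacity of $Y_j$, so the step can be repeated. In the end $Z_n$ is a tame recoding of $Y$, as close to $T$ as we like, with $\mathbf E(Z_n)\le\mathbf E(T)+O(1/n)$. ∎

In particular, let $X$ be a nonarithmetic independent process with the entropy rate of $Y$. Let $T$ be $X$ with all flags $0$, so that $\mathbf E(T)=0$.

**Corollary 1.** *Every nonarithmetic Gibbs process has recodings, over one fixed alphabet, of arbitrarily small excess entropy.*

## VII. The Limits of Calculable Complexity

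We now reach three conclusions. (i) A bound on excess entropy leaves only the entropy rate to be measured on nonarithmetic Gibbs processes. (ii) The arithmetic processes are a true exception. (iii) Countably many causal states make the heat capacity calculable. The last two share an estimation lemma, which follows the first.

### A. Small Excess Entropy Leaves Only the Entropy Rate

**Theorem 1.** *Let $J$ be an intrinsic function on processes of finite excess entropy. Suppose that, for some $\epsilon>0$, it is calculable on the processes with $\mathbf E<\epsilon$. Then $J(X)=J(Y)$ for any two nonarithmetic Gibbs processes of equal entropy rate.*

*In particular, if $J$ also vanishes on independent processes, it vanishes on every nonarithmetic Gibbs process.*

The excess entropies of $X$ and $Y$ themselves are unrestricted.

*Proof.* Recode $X$ and $Y$ to have one-step supports. Choose $k$ large enough for their alphabets and for a nonarithmetic independent process of the same entropy rate, and let $|A|=2k$.

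Let $\mathcal X$ and $\mathcal Y$ be the sets of tame recodings of $X$ and of $Y$ with $\mathbf E<\epsilon/2$. Both are nonempty, by the argument for Corollary 1. By Proposition 2, each lies in the closure of the other.

Take their common closure in the compact space of stationary laws over $B$, and let $\mathcal K$ be the set of its ergodic members. Ergodic laws form a $G_\delta$ set, so $\mathcal K$ is completely metrizable. Both $\mathcal X$ and $\mathcal Y$ are dense in it. By lower semicontinuity, every member of $\mathcal K$ has $\mathbf E\le\epsilon/2$.

Let $d$ be the metric on the values of $J$. The functions
$$g_N(Z)=\mathbb E\min\{1,\,d(J_N(Z_0^{N-1}),J(X))\}$$
are continuous on $\mathcal K$, because each is a finite linear combination of word probabilities. By calculability they converge pointwise to $g(Z)=\min\{1,d(J(Z),J(X))\}$. By Baire's theorem, $g$ has a point of continuity in $\mathcal K$.

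But $g$ equals $0$ on the dense set $\mathcal X$, and equals $\min\{1,d(J(Y),J(X))\}$ on the dense set $\mathcal Y$. Hence $J(X)=J(Y)$. For the last statement, take $Y$ independent and nonarithmetic. ∎

### B. Long Words Can Be Counted

Put $n=\lfloor\sqrt{\ln N}\rfloor$ and $m=\lfloor N/n\rfloor-1$. Let $P_n$ be the law of $n$-letter words. Let $\hat P_n$ be the empirical law of those starting at the first $mn$ positions of the sample. The next lemma is a simple relative of a theorem of Marton and Shields on weak Bernoulli processes [18].

**Lemma 4.** *If a process has finite excess entropy, or countably many causal states, then $\mathbb E\|\hat P_n-P_n\|_1\to0$.*

*Proof.* Under either hypothesis, for almost every past, the conditional law of the future has a density $f$ with respect to the unconditional law. In the first case this follows from finite mutual information. In the second, the unconditional law is a countable mixture of the causal states with positive weights.

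By the ergodic theorem, the averages of the time translates of $f$ tend to $1$ in $L^1$. So the conditional laws of $X_t^\infty$ given $X_{-\infty}^{-1}$, averaged over $0\le t<n$, tend in total variation to the unconditional law. By bounded convergence, the expected distance tends to zero as well.

Divide the starting positions into $m$ groups of $n$ consecutive ones. For a word $w$, let $D_j(w)$ be its frequency in group $j$, minus the conditional mean of that frequency given the letters before the group. By stationarity and the previous paragraph, the vector of conditional means is within $o(1)$ of $P_n$ in expected $\ell^1$ distance.

The variables $D_j(w)$ are bounded by one. They are orthogonal when their indices differ by at least two, so their average has $L^1$ norm at most $\sqrt{3/m}$. Over an alphabet of $k$ letters, the total remaining error is at most $k^n\sqrt{3/m}$, which tends to zero. ∎

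### C. Arithmetic Shows through Any Disguise

**Theorem 2.** *For each $\theta>0$ there is an intrinsic function $\Gamma_\theta$, with values in $[0,1]$, that is calculable on all processes of finite excess entropy. A Gibbs process is arithmetic if and only if $\Gamma_\theta=1$ for some $\theta>0$.*

Every arithmetic Gibbs process can thus be told apart from every nonarithmetic one. So the word "nonarithmetic" cannot be removed from Theorem 1.

*Proof.* For a probability vector $(p_i)$, put $\gamma=|\sum_ip_i^{1+\mathrm i\theta}|$. Let $\gamma_n$ be the mean of $\gamma$ for the conditional law of an $n$-letter window given all letters outside it.

Conditioning on less can only lower this mean. Indeed, if finitely many configurations are grouped, with probabilities $p_jp_{i|j}$, then
$$\Big|\sum_{j,i}(p_jp_{i|j})^{1+\mathrm i\theta}\Big|\le\sum_jp_j\Big|\sum_ip_{i|j}^{1+\mathrm i\theta}\Big|.$$
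So $\gamma_n$ decreases to a limit $\Gamma_\theta$. The letters of a process outside a window determine those of a recoding outside a slightly larger window. The same inequality, applied in both directions, shows that $\Gamma_\theta$ is intrinsic.

To calculate it, condition only on the $n$ letters on each side of the window. This gives
$$\tilde\gamma_n=\sum_{|x|=|x'|=n}\Big|\sum_{|y|=n}P(xyx')^{1+\mathrm i\theta}\Big|.$$
By the chain rule, the further letters carry conditional information about the window of at most
$$2I[X_{-\infty}^0;X_{n+1}^\infty\mid X_1^n]=2\sum_{j\ge n}(h_j-h).$$
This tends to zero when $\mathbf E<\infty$. The map $t\mapsto t^{1+\mathrm i\theta}$ is Lipschitz, so Pinsker's inequality gives $\tilde\gamma_n-\gamma_n\to0$. Also, $\tilde\gamma_n$ is Lipschitz in $P_{3n}$, uniformly in $n$. By Lemma 4, the empirical value of $\tilde\gamma_{\lfloor n/3\rfloor}$ converges in probability to $\Gamma_\theta$.

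Now let the process be Gibbs. Two configurations $x,x'$ that differ in a finite window have conditional probabilities in the ratio $e^{-\Delta}$, where $\Delta=\sum_t[\iota_t(x)-\iota_t(x')]$. This depends continuously on the letters outside the window. Hence $\Gamma_\theta=1$ exactly when every such $\Delta$ lies in $a\mathbb Z$, with $a=2\pi/\theta$.

Suppose the process is arithmetic with spacing $a$. Cut $x$ and $x'$ far from the window, and close both into periodic words using the same connecting word. The difference of their periodic sums lies in $a\mathbb Z$ and tends to $\Delta$ as the cuts recede. So $\Delta\in a\mathbb Z$.

Conversely, suppose every $\Delta$ lies in $a\mathbb Z$. Take periodic words $v_i$ and integers $k_i$ with $\sum k_i|v_i|=0$. Join long powers $v_i^N$ by connecting words, and compare the result with the configuration that has exponents $N+k_i$. Letting $N\to\infty$ gives $\sum k_iW(v_i)\in a\mathbb Z$. The periods generate $\mathbb Z$, so $|v|\mapsto W(v)$ extends to a homomorphism from $\mathbb Z$ to $\mathbb R/a\mathbb Z$. The process is therefore arithmetic. ∎

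### D. Countably Many Causal States Make Heat Capacity Calculable

**Theorem 3.** *Every process with countably many causal states has a heat capacity $\sigma^2\in[0,\infty]$. On this class, which contains all processes with $C_\mu<\infty$, the heat capacity is calculable. It is intrinsic, unchanged by time reversal, and additive over independent pairs that are jointly ergodic.*

*Proof.* The state $\mathcal S_t$ fixes the law of $X_t$, and together they fix $\mathcal S_{t+1}$. So $(\mathcal S_t,X_t)$ is an irreducible, positive recurrent Markov chain, and $\iota_t$ is a function of its current value.

Put $U_n=\sum_{t=0}^{n-1}(\iota_t-h)$. Then
$$I_n-nh-U_n=\ln\frac{P(X_0^{n-1}\mid\mathcal S_0)}{P(X_0^{n-1})}.$$
The right side is at most $-\ln\Pr(\mathcal S_0)$, and it falls below $-x$ with probability at most $e^{-x}$. It is therefore tight, and we may work with $U_n$.

Fix a causal state $s$. The excursions from $s$ are independent and identically distributed, with finite mean length $\bar\ell$. The sum $\zeta$ of $\iota-h$ over an excursion has mean zero. If $\mathbb E\zeta^2<\infty$, Doeblin's central limit theorem [19] says that $U_n/\sqrt n$ tends to a centered normal law of variance $\mathbb E\zeta^2/\bar\ell$. Then $q_n$ converges.

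Suppose instead that $\mathbb E\zeta^2=\infty$. We show that, for every $R$,
$$\sup_x\Pr(|U_n-x|\le R\sqrt n)\longrightarrow0. \tag{11}$$
This gives $q_n\to0$, that is, $\sigma^2=\infty$.

Fix a large finite set $G$ of possible excursions, and consider the first $\lfloor n/(2\bar\ell)\rfloor$ complete excursions after time $0$. They end at a time $\tau=n/2+o_P(n)$. Let $U'$ denote the partial sums of the subsequent path, counted from $\tau$. Let $\mathcal H$ consist of:

- the path before the first visit to $s$;
- the indices of the excursions that lie in $G$;
- the values of the excursions that do not;
- the subsequent path, counted from $\tau$.

Given $\mathcal H$, the excursions in $G$ are independent with a common finite distribution. So $\tau$ differs from $\bar\tau=\lfloor\mathbb E[\tau\mid\mathcal H]\rfloor$ by $O_P(\sqrt n)$.

The path $U'$ is independent of $(\tau,\bar\tau)$, and its law has density at most $1/\Pr(s)$ with respect to the stationary law. Since $\mathbb E|U_j|=o(j)$ by the ergodic theorem,
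$$U'_{n-\tau}-U'_{n-\bar\tau}=o_P(\sqrt n).$$
Up to $o_P(\sqrt n)$, then, $U_n$ is an $\mathcal H$-measurable variable plus the sum of $\zeta$ over the excursions in $G$. Given $\mathcal H$, that sum is asymptotically normal about its mean, with variance $nv_G$, where
$$v_G=\Pr(G)\operatorname{Var}(\zeta\mid G)/(2\bar\ell).$$
The upper limit in (11) is thus at most $2R/\sqrt{2\pi v_G}$. As $G$ increases to the set of all excursions, $v_G\to\infty$. This proves (11), so $q_n$ always converges.

Next, $q_n$ is the sum over pairs of words of $g(P(w),P(w'))$, where
$$g(a,b)=ab\,\exp\big(-\ln^2(a/b)/2n\big).$$
We have $|\partial_ag|\le2b$ and $|\partial_bg|\le2a$. Replacing $P_n$ by $\hat P_n$ therefore changes $q_n$ by at most $4\|\hat P_n-P_n\|_1$. By Lemma 4, the resulting estimate $(\hat q_n^{-2}-1)/2$ converges in probability to $\sigma^2$ in the compact space $[0,\infty]$.

Invariance under recoding was shown in Section III. Reversing the words does not change (2). For an independent pair the variables $I_n$ add, so finite variances add, and (11) for either member implies (11) for the pair. ∎

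Heat capacity vanishes for periodic processes and for fair dice. It does not vanish for a biased coin, but a simple modification does.

**Corollary 2.** *On the processes with countably many causal states there is an intrinsic, calculable function that vanishes on all independent and all periodic processes, and is positive on some nonarithmetic Markov chains.*

*Proof.* Put $b(h)=\min\{h^2/8,\ (1-e^{-h/2})(\ln2-h)^2\}$ for $h\le\ln2$, and $b(h)=0$ otherwise. Take
$$J=\max\{0,\ b(h)-\sigma^2\}.$$
By Lemma 4, $H[\hat P_n]/n$ converges in probability to $h$. So $J$ is intrinsic and calculable. It vanishes when $h=0$ or $h\ge\ln2$.

An independent process with $0<h<\ln2$ has a letter of probability $p_1\ge e^{-h}>1/2$. If $p_1\ge e^{-h/2}$, that letter contributes at least $h^2/8$ to the variance of the surprise. Otherwise the remaining letters have total probability at least $1-e^{-h/2}$, and each has surprise at least $\ln2$. In both cases $\sigma^2\ge b(h)$, so $J=0$.

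Finally, consider binary sequences without $11$. Give energy $\beta$ to each occurrence of $000$ and energy $\sqrt2\,\beta$ to each $1$. The equilibrium state is a second-order Markov chain. It is nonarithmetic for $\beta\ne0$, because
$$W(01)-2W(0)=(\sqrt2-2)\beta,\qquad W(001)-3W(0)=(\sqrt2-3)\beta.$$
As $\beta\to0$, its heat capacity tends to zero, while $h$ tends to $\ln\frac{1+\sqrt5}{2}<\ln2$. So $J>0$ for small $\beta$. ∎

By Theorem 1, no function with the properties in Corollary 2 is calculable on the processes with $\mathbf E<\epsilon$, however small $\epsilon$ is.

## VIII. Conclusion

The original dive was calculable and unaffected by recoding, and it turned out to be the entropy rate. On nonarithmetic Gibbs processes, every measure with those two properties is a function of the entropy rate. This holds even if its estimator is required to converge only when past and future share an arbitrarily small, fixed fraction of a bit.

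Causal states provide a way out, as an assumption about the source. If there are countably many, the fluctuations of the surprise have a definite rate, and that rate can be read from data whichever recoding the instrument performs. The processes that defeat this estimator can have almost no excess entropy, but they must have uncountably many causal states.

Some questions remain. Theorem 1 constrains values on nonarithmetic Gibbs processes, and says nothing about values on other processes of finite excess entropy. We have not classified the calculable invariants of arithmetic processes. Nor do we know the full list of invariants that become calculable when $C_\mu$ is finite. The higher cumulants of the surprise are the natural next candidates.
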